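# The Number of Players Who Must Explore in Many-to-one Matching Markets with Substitutability

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit learning for matching markets with substitutable arms, the RIFLE algorithm lets every individually acceptable player explore, and its regret bound can grow linearly in their number. We ask how many players need to explore when players far outnumber seats. For $K$ arms of total capacity $C$, a list of explorers fixed in advance needs

$$(1+o(1))\,\frac{C\ln C}{K\ln\frac{K}{K-1}}$$

players in the worst case, and this many suffice however large the market is. If the arms are also size monotone, a short decentralized procedure finds such a list. This gives player-optimal stable regret independent of the number of players. For capacity-filling arms of equal capacity the regret is $O(K\ln C\,\ln T/\Delta^2)$, which we prove optimal among fixed exploration schedules. Finally, in every substitutable market, admitting players in $O(\ln\ln C)$ adaptive batches reduces the expected number of explorers to $O(C)$.

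## 1 Introduction

Labor markets and advertising platforms often have many more applicants than positions, and applicants discover their preferences only by being matched. Liu et al. (2020) modeled such learning as a bandit problem in which $N$ players repeatedly apply to $K$ arms. Performance is measured by each player's regret against a stable matching.

For arms with substitutable choice functions, RIFLE (Anonymous) attains player-optimal stable regret $O(\max\{N',K'\}\ln T/\Delta^2)$. Here $T$ is the horizon, $\Delta$ is the smallest preference gap, and $N'$ and $K'$ are the largest arm and player degrees in the graph of individually acceptable pairs. RIFLE aims to confine exploration to players who might have a stable partner, but it discards only those whom every arm rejects outright. If a million acceptable players compete for a hundred seats, all of them explore.

How many players might actually have a stable partner, and must all of them explore? Two features of substitutability make this difficult. An arm has no ranking of players that could be truncated. Moreover, a player who ends up unmatched can change the outcome through the order of its applications.

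We determine the number of potentially matched players, including the leading constant for every $K$. We then give an algorithm, SIEVE (Shortlist-Initialized Exploration of Viable Entrants), in a fixed and an adaptive version. Together with a lower bound, these show that fixing the explorers in advance costs a factor $\Theta(\ln C)$ in their worst-case number. Table 1 compares the guarantees.

**Table 1.** Player-optimal stable regret as a multiple of $\ln T/\Delta^2$, omitting terms independent of $T$. Every arm takes any $\ell$ acceptable players together; $\ell=1$ is always valid. The mark † means that the choice functions are known.

| Reference | Regret | Explorers | Setting |
|---|---|---|---|
| Kong & Li (2024) | $O(K)$ | $N$ | Responsive, $N\le K\min_jc_j$ |
| Zhang & Fang (2024) | $O(\max\{N,K\})$ | up to $N$ | Responsive |
| RIFLE | $O(\max\{N',K'\})$ | up to $N$ | Substitutable |
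| Theorem 5.3 | $O(K'+\min\{N',C\ln C\}/\ell)$ | $O(C\ln C)$ | Substitutable, and size monotone or † |
| Theorem 5.4 | $\Omega(K\ln C)$ | $\Omega(C\ln C)$ | Fixed schedules, $\ell=C/K$, † |
| Theorem 5.5 | $O(K'\ln\ln C+C/\ell)$ | $O(C)$ expected | Substitutable, centralized, † |

## 2 Related Work

Zhang et al. (2022) and Kong & Li (2023) obtained logarithmic player-optimal regret in one-to-one markets by exploring and then running deferred acceptance. Our last phase follows this pattern. Kong & Li (2024), Zhang & Fang (2024) and RIFLE treat many-to-one markets. Other recent work concerns two-sided uncertainty (Basu, 2025; Athanasopoulos et al., 2026), exact regret under serial dictatorship (Xu et al., 2026) and interview scheduling (Babaioff et al., 2026).

The closest result comes from house allocation. Asinowski et al. (2016) show that the Pareto optimal matchings of $m$ applicants use at most $m(\ln m+1)$ houses in total. A binary recursion of Henze et al. (2013) gives $(m/2)\log_2(4m)$ houses. Reading applicants as arms, this is the one-to-one case of our counting problem. Lemma A.1 adapts the count of uniquely reached houses in the former paper, and our construction extends the recursion in the latter. A related logarithm arises for ties (Lin et al., 2024). None of these papers treats substitutable choice or obtains a constant depending on $K$.

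Our shortlist is computed by a variant of simultaneous eating (Bogomolnaia & Moulin, 2001). Our batches use the sampling symmetry of Clarkson (1995) and Gärtner & Welzl (2001). For size monotone arms, it already follows from arm-proposing deferred acceptance and the rural hospitals theorem (Hatfield & Milgrom, 2005) that $C$ adaptively chosen players suffice. Theorem 5.5 needs no such assumption and uses few batches.

## 3 Problem Setting

There is a set $\mathcal N$ of $N$ players and there are $K\ge2$ arms. Player $i$ has unknown, distinct means $\mu_{i,j}\in(0,1]$. In each round, each player applies to one arm or abstains. Arm $j$ accepts a subset $\mathrm{Ch}_j(A)$ of its applicants $A$. Accepted players receive independent 1-subgaussian rewards with the corresponding means, and the others receive zero. As in RIFLE, each round's matching is public. Unlike RIFLE, we take the names of players and arms to be common. We write $A+i$ and $A-i$ for adding and removing a player.

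**Definition 3.1** (Choice functions). Throughout, each $\mathrm{Ch}_j$ is

- *substitutable*: if $i\in B\subseteq A$ and $i\in \mathrm{Ch}_j(A)$, then $i\in \mathrm{Ch}_j(B)$;
- *consistent*: if $\mathrm{Ch}_j(A)\subseteq B\subseteq A$, then $\mathrm{Ch}_j(B)=\mathrm{Ch}_j(A)$.

Consistency holds whenever an arm picks its best subset under a strict order. Let $c_j=\max_A|\mathrm{Ch}_j(A)|\ge1$ and $C=\sum_jc_j\ge3$. An arm is *size monotone* if $|\mathrm{Ch}_j(A)|$ is nondecreasing in $A$, and *capacity-filling* if $|\mathrm{Ch}_j(A)|=\min\{|A|,c_j\}$. It is *responsive* if it takes up to $c_j$ acceptable applicants according to a fixed ranking.

A pair $(i,j)$ is *explorable* if $\mathrm{Ch}_j(\{i\})=\{i\}$. An arm lies in at most $N'$ such pairs and a player in at most $K'$. Let $\ell\ge1$ be a known integer such that every arm accepts in full any set of at most $\ell$ players for whom it is explorable.

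A *profile* gives each player a ranking of all arms, with being unmatched last. A matching $m$, with set $m(j)$ at arm $j$, is *stable* if $\mathrm{Ch}_j(m(j))=m(j)$ for all $j$, and no player $i$ who prefers $j$ to its partner lies in $\mathrm{Ch}_j(m(j)+i)$. Let $D_j$ consist of $m(j)$ and all players who prefer $j$ to their partner. In particular, $D_j$ contains every unmatched player.

We use three standard facts (Roth & Sotomayor, 1990; Aygün & Sönmez, 2013; Chambers & Yenmez, 2017).

- **(F1)** $m$ is stable if and only if $\mathrm{Ch}_j(D_j)=m(j)$ for all $j$.
- **(F2)** On any player set $A$, deferred acceptance finds the player-optimal stable matching $m^A$. Write $D_j(A)$ for its sets $D_j$. If $A\subseteq B$, every player in $A$ weakly prefers $m^A$ to $m^B$, so $D_j(A)\subseteq D_j(B)$.
- **(F3)** $\mathrm{Ch}_j(A\cup B)=\mathrm{Ch}_j(\mathrm{Ch}_j(A)\cup B)$.

The regret $\bar R_i(T)$ is $T$ times player $i$'s mean in $m^{\mathcal N}$ (zero if unmatched), minus its expected total reward.

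**Definition 3.2** (Viable players). A player is *viable* if it is matched in some stable matching for some profile. The set $V$ of viable players depends only on the choice functions. Put

$$\lambda_K=K\ln\frac K{K-1}\in(1,\,2\ln2].$$

## 4 Algorithm

SIEVE selects a shortlist, admits its members to exploration in one or several batches, and then commits.

### 4.1 Shortlisting Phase

If the choice functions are known, take $S=V$. Deciding viability is NP-complete even with unit capacities (Asinowski et al., 2016). For size monotone arms, the following procedure avoids this computation and needs no prior knowledge of the choice functions.

**Algorithm 1** (Shortlisting).

1. Give every player mass 1. Let $R$ denote the current set of players with positive mass.
2. In simulated continuous time, each arm $j$ consumes every member of $\mathrm{Ch}_j(R)$ at unit rate.
3. At time $\tau=\ln(2C\ln C)/(\lambda_K-1/\ln C)$, return the set $S$ of fully consumed players.

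Initially, and whenever $R$ changes, all of $R$ applies to each arm in turn. These $K$ rounds reveal the sets $\mathrm{Ch}_j(R)$, so everyone can simulate the process. The first $K$ rounds also reveal $C=\sum_j|\mathrm{Ch}_j(\mathcal N)|$. Finally, a rotation of $\max\{|S|,K\}$ rounds reveals the explorable pairs of $S$.

### 4.2 Phase of Admitting Players

Call $i\notin A$ *live against* $A$ if $i\in\mathrm{Ch}_j(m^A(j)+i)$ for some arm $j$. This does not depend on $i$'s own ranking.

**Algorithm 2** (Admission). Given a partition $B_1,\dots,B_b$ of $S$, do the following for $s=1,\dots,b$.

1. Using the rankings recorded so far, find the set $X_s$ of players in $B_s$ who are live against $B_1\cup\dots\cup B_{s-1}$.
2. Learn the rankings of $X_s$ by Algorithm 3. Record arbitrary rankings for $B_s\setminus X_s$.

The *fixed* version uses the single block $S$, all of which explores. The *adaptive* version is run by a platform that knows the choice functions and receives the learned rankings. It draws the partition from Lemma B.3.

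### 4.3 Explore-then-commit Phase

**Algorithm 3** (Exploring a set $X$).

1. Split each arm into $\ell$ copies and divide its explorable pairs with $X$ evenly among them. Kőnig's edge-coloring theorem gives a cycle of at most $L(X)=\max\{K',\lceil\min\{N',|X|\}/\ell\rceil\}$ rounds that samples each pair once without rejections.
2. Repeat the cycle. After $u$ cycles, form confidence intervals of radius $\sqrt{6\ln T/u}$.
3. After each cycle, use one round in which only the players with overlapping intervals apply, each to an explorable arm. Stop if nobody is accepted.

After the last batch, players outside $S$ take arbitrary rankings. Everyone then runs deferred acceptance and stays with the result.

## 5 Theoretical Results

**Definition 5.1** (Gap and decisive players). Let $\Delta$ be the smallest difference between a player's means at two of its explorable arms, or 1 if there is no such pair. A player is *decisive* if, for some fixed rankings of the others, $m^{\mathcal N}$ gives it whichever arm it ranks first.

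**Theorem 5.2** (Number of viable players).

*(a) The matching $m^{\mathcal N}$ depends only on the rankings of viable players, and*
$$|V|\le \frac{C(\ln C+3)}{\lambda_K}.$$
*For responsive arms, $\ln C$ can be replaced by $\ln K$.*

*(b) For each fixed $K\ge2$ and $q\to\infty$, there are markets $\mathcal M_{K,q}$ with $K$ capacity-filling arms of capacity $q$ and $(1-o(1))\,C\ln C/\lambda_K$ players, all of them decisive.*

The constant $1/\lambda_K$ is about $0.721$ for two arms and $0.822$ for three, and it increases to 1. Thus two substitutable arms can involve $\Theta(C\ln C)$ players, whereas two responsive arms involve only $O(C)$.

**Theorem 5.3** (Fixed shortlist). *Suppose the arms are size monotone or the choice functions are known. In the fixed version of SIEVE, at most $(1+o(1))\,C\ln C/\lambda_K$ players explore as $C\to\infty$, and every player has*
$$\bar R_i(T)=O\!\left(\Big(K'+\frac{\min\{N',C\ln C\}}{\ell}\Big)\frac{\ln T}{\Delta^2}+KC\ln C\right).$$

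Say that an algorithm has a *fixed schedule* if it draws a sequence of matchings before seeing any reward, and uses rewards only from rounds designated beforehand for playing the next term of that sequence. It may act arbitrarily in other rounds and may stop advancing at any time. RIFLE and the fixed version of SIEVE both have fixed schedules.

**Theorem 5.4** (Fixed schedules). *Fix $K\ge2$, a sufficiently large $q$, and $\Delta\le1/(4K)$. For all sufficiently large $T$, every algorithm with a fixed schedule has*
$$\max_i\bar R_i(T)=\Omega\!\left(K\ln C\,\frac{\ln T}{\Delta^2}\right)$$
*on some Gaussian instance of $\mathcal M_{K,q}$ with gap $\Delta$. The implied constant is absolute. If some player never appears in the schedule, the regret is at least $\Delta T/2$ on some such instance.*

This matches Theorem 5.3 with $\ell=q$. Adaptivity improves on both the regret and the number of explorers.

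**Theorem 5.5** (Adaptive admission). *In every market and for $T\ge C^2$, the adaptive version of SIEVE uses $O(\ln\ln C)$ batches, lets $O(C)$ players explore in expectation, and has*
$$\bar R_i(T)=O\!\left(\Big(K'\ln\ln C+\frac C\ell\Big)\frac{\ln T}{\Delta^2}+KC\ln C\right).$$

Order $C$ explorers are necessary, as is seen from $C/2$ players and two arms that accept everyone. The proofs are in Appendices A–C.

## 6 Conclusions

The number of players who must explore is governed by capacity. In the worst case it is $(1+o(1))C\ln C/\lambda_K$ if they are chosen in advance, and $\Theta(C)$ if they are chosen adaptively.

The adaptive partition comes from a minimax argument with a large constant, and we do not know how to sample it efficiently. We also do not claim that the regret in Theorem 5.5 is optimal. A further question is whether a shortlist of size $O(C\ln C)$ can be found in polynomial time without size monotonicity.

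## A Proof of Theorem 5.2

### A.1 Analysis of the Upper Bound

Fix a player set $A$. An *outcome* is a matching that is stable on $A$ for some profile.

**Lemma A.1** (Players with a Single Partner). *Given finitely many outcomes, let $Y_j$ be the set of players whom at least one of them matches to $j$ and none matches to another arm. Then $|Y_j|\le c_j$.*

*Proof.* Let $i\in Y_j$ and take one of the outcomes that matches $i$ to $j$. In it, each member of $Y_j$ is at $j$ or unmatched, so $Y_j\subseteq D_j$. By (F1) and substitutability, $i\in\mathrm{Ch}_j(Y_j)$. Hence $\mathrm{Ch}_j(Y_j)=Y_j$. ∎

Let $Z$ be uniform on $[1-1/K,1]\subseteq[1/2,1]$, and define
$$\varphi(u)=Ke^{-u}(e^{u/K}-1)=u\,\mathbb E[e^{-uZ}].$$
Then $ue^{-u}\le\varphi(u)\le u$ and $\int_0^\infty\varphi(u)\,du/u=\mathbb E[1/Z]=\lambda_K$.

**Lemma A.2** (Matching Probabilities). *Suppose a random outcome matches player $i$ with probability $w_i$. Then for all $t>0$,*
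$$\Phi(t):=\sum_i\varphi(tw_i)\le C\min\{1,t\}.$$
*Moreover, $\sum_i\sqrt{w_i}\le4C/\sqrt\pi$.*

*Proof.* Draw a Poisson$(t)$ number of independent outcomes. If $w_{ij}$ is the probability that $i$ is matched to $j$, then
$$\mathbb P(i\in Y_j)=e^{-tw_i}(e^{tw_{ij}}-1).$$
By convexity, the sum over $j$ is at least $\varphi(tw_i)$. Lemma A.1 therefore gives $\Phi(t)\le C$. Also $\Phi(t)\le t\sum_iw_i\le tC$.

For the second claim, integrate $\sum_itw_ie^{-tw_i}\le C\min\{1,t\}$ against $t^{-3/2}\,dt$ on $(0,\infty)$. The result is $\sum_i\sqrt{\pi w_i}\le4C$. ∎

**Lemma A.3** (Unmatched Players). *Let two profiles on $A$ have player-optimal stable matchings $m$ and $m'$. If the profiles differ only for players unmatched in both, then $m=m'$.*

*Proof.* Changing an unmatched player's ranking leaves every $D_j$ unchanged. By (F1), both matchings are stable under both profiles. Each player whose ranking is unchanged thus weakly prefers each matching to the other. ∎

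**Proof of Theorem 5.2(a).** The first claim follows from Lemma A.3.

Take a smallest family of outcomes on $\mathcal N$ whose matched players cover $V$, and let $n$ be its size. Each member matches a player whom no other member matches, so $n\le C$ by Lemma A.1.

For responsive arms, $n\le K$. Indeed, for each arm take an outcome giving it the worst player it ever receives. Every player it ranks higher is matched in that outcome, so these $K$ outcomes cover $V$.

Under the uniform distribution on the family, $w_i\ge1/n$ for every $i\in V$. For $t\ge n$, it follows that
$$\frac{\varphi(tw_i)}t=w_i\,\mathbb E[e^{-tw_iZ}]\le e^{-(t-n)/(2n)}\,\frac{\varphi(nw_i)}n .$$
Splitting the next integral at $1$ and $n$ and using Lemma A.2,
$$\lambda_K|V|=\int_0^\infty\Phi(t)\frac{dt}t\le C+C\ln n+2\Phi(n)\le C(\ln n+3).\qquad∎$$

### A.2 Analysis of the Construction

Index the arms by $\mathbb Z_K$. Take $q$ *types*, and call a pair (type, arm) a *seat*. We build an ordered list of players for each seat.

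Let $r=\lceil\sqrt{\ln q}\rceil$ and $n=\lfloor(K/(K-1))^r\,r\ln K\rfloor+1$. There exist $\gamma^1,\dots,\gamma^n\in\mathbb Z_K^r$ such that every $z\in\mathbb Z_K^r$ differs from some $\gamma^k$ in all coordinates. Indeed, independent uniform choices fail with probability at most $K^r\exp(-n(1-1/K)^r)<1$.

Initially all types form one *class*. Perform $J=\lfloor\ln(q/K^r)/\ln n\rfloor$ stages. In each stage, treat every class as follows.

1. Form as many disjoint *cubes* of $K^r$ types as possible. Label the types of each cube afresh by $\mathbb Z_K^r$.
2. For $h=1,\dots,r$ in order, partition the seats of each cube into the lines $\{(z+ae_h,\ j+a):a\in\mathbb Z_K\}$, where $e_h$ is the $h$-th unit vector. For each line, create a player and append it to the lists of those $K$ seats.
3. Split the class into at most $n$ classes. A type labeled $z$ joins subclass $k$, for the first $k$ such that $z$ and $\gamma^k$ differ everywhere. Types outside the cubes join subclass 1.

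Every player lies on exactly one list of each arm. An arm accepts the first applicant on each of its $q$ lists, and then fills its remaining places in order of creation. This defines $\mathcal M_{K,q}$.

**Lemma A.4** (Validity). *These choice functions are capacity-filling, substitutable and consistent.*

*Proof.* They are capacity-filling by definition. An applicant that is first on its list stays first when others are removed. Any other applicant $i$ is accepted exactly when
$$\sum_{\text{lists with an applicant}}\max\{1,\ \#\text{applicants on the list created no later than }i\}\le q.$$
This sum cannot increase when applicants are removed, which proves substitutability. If $\mathrm{Ch}_j(A)\subseteq B\subseteq A$, then $\mathrm{Ch}_j(A)\subseteq\mathrm{Ch}_j(B)$, and comparing sizes gives equality. ∎

**Lemma A.5** (Decisiveness). *Every player $x$ is decisive.*

*Proof.* Suppose $x$ was created at step $h_0$ of stage $s$, in class $G_s$. Let $G_1\supseteq\dots\supseteq G_s$ be the classes leading to it. For $u<s$, let $g^u$ be the vector $\gamma^k$ for which $G_{u+1}$ is subclass $k$ of $G_u$. The labels on a line of step $h$ agree outside coordinate $h$, so we can choose $g^s$ to differ from the labels of $x$'s line in every coordinate before $h_0$.

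Consider the players created before step $h_0$ of stage $s$. Put such a player in $B$ if it was created in some $G_u$ during stage $u$, at a step $h$, and its labels differ from $g^u$ in every coordinate before $h$. Assign it the seat on its line whose label agrees with $g^u$ in coordinate $h$. This assignment has two properties.

- **No seat is assigned twice, and no seat of $x$ is assigned.** An assigned seat determines $u$ as the last index for which its type lies in $G_u$. It determines $h$ as the first coordinate in which its label agrees with $g^u$. For a seat of $x$, this would require $u=s$ and an agreement before $h_0$.
- **Every predecessor of a member of $B$ on its assigned list belongs to $B$, and so does every predecessor of $x$ on any of its lists.** In each earlier stage $u'$, the seat's type was either outside the cubes or differed from $g^{u'}$ everywhere. In the player's own stage $u$, it differs from $g^u$ in all earlier coordinates.

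Let each member of $B$ rank the arm of its seat first, and fix all rankings other than that of $x$. Let $x$ rank any arm first, and assign $x$ its seat at that arm.

Suppose deferred acceptance rejects a member of $B+x$, and consider a first such rejection. The predecessors of the rejected player on its assigned list all belong to $B$. They are assigned different seats, hence different arms, and so far have applied only to those arms. The rejected player is therefore the first applicant on its list, a contradiction. ∎

**Proof of Theorem 5.2(b).** It remains to count the players. After $s$ stages there are at most $n^s$ classes, so at most $n^sK^r$ types lie outside the cubes in the next stage. That stage creates $r$ players per type in a cube. Since $n\ge2$, we have $\sum_{s<J}n^sK^r\le n^JK^r\le q$. Hence
$$N\ge rq(J-1)\ge rq\left(\frac{\ln q-r\ln K}{\ln n}-2\right).$$
For fixed $K$, we have $\ln n=(1+o(1))\,r\lambda_K/K$ and $r=o(\ln q)$. The right side is therefore $(1-o(1))\,Kq\ln q/\lambda_K$, and $C=Kq$. ∎

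## B Proof of Theorems 5.3 and 5.5

### B.1 Analysis of Phase 1 (Algorithm 1)

**Lemma B.1** (Shortlist Guarantee). *For size monotone arms, $V\subseteq S$ and $|S|\le C\tau=(1+o(1))\,C\ln C/\lambda_K$.*

*Proof.* Mass disappears at rate at most $C$, which gives the size bound.

Let the process run forever, and fix an outcome $m$ with matched set $W$. At any time, put $R_j=(m(j)\cap R)\cup(R\setminus W)$. This set lies in both $D_j$ and $R$. By substitutability, $\mathrm{Ch}_j(R_j)$ contains the disjoint sets $m(j)\cap R$ and $\mathrm{Ch}_j(R)\setminus W$. Size monotonicity gives $|\mathrm{Ch}_j(R_j)|\le|\mathrm{Ch}_j(R)|$, so
$$|\mathrm{Ch}_j(R)\cap W|\ge|m(j)\cap R|.$$
Let $\rho_i(t)\le K$ be the rate at which $i$ is consumed. Summing over arms yields
$$\sum_{i\in W}\rho_i(t)\ge|W\cap R(t)|.\tag{1}$$
In particular, each $i\in W$ is finished at a finite time $t_i$.

Let $\delta=1/\ln C$ and $\theta=\lambda_K-\delta>0$. Since $\rho_i\le K$ has integral 1 on $[0,t_i]$, the integral of $e^{\theta t}\rho_i(t)$ is largest when all consumption occurs in $[t_i-1/K,t_i]$. Multiplying (1) by $\theta e^{\theta t}$ and integrating gives
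$$K(1-e^{-\theta/K})\sum_{i\in W}e^{\theta t_i}\ge\sum_{i\in W}(e^{\theta t_i}-1).$$
Now $1-K(1-e^{-\theta/K})=(K-1)(e^{\delta/K}-1)\ge\delta/2$. Therefore $\sum_{i\in W} e^{\theta t_i}\le2C/\delta$, and every $t_i$ is at most $\tau$. ∎

### B.2 Analysis of Phase 2 (Algorithm 2)

By (F1) and (F3), $i$ is live against $A$ exactly when $i\in\mathrm{Ch}_j(D_j(A)+i)$ for some $j$. By (F2) and substitutability, a player who is not live against $A$ is not live against any larger set. It is also unmatched in $m^B$ whenever $B\supseteq A+i$.

Given a distribution over profiles, let $p(i,A)$ be the probability that $i$ is live against $A$.

**Lemma B.2** (Quadratic Decay). *For every distribution and every set $A$ of $n$ players, at least $n/4$ players $i\in A$ satisfy $p(i,A-i)\le800C^2/n^2$.*

*Proof.* Assume $n\ge20C$, since the bound is otherwise trivial. For each profile, let $H$ be the set of $i\in A$ that are matched in $m^{A-y}$ for some $y\in A-i$. Fix one such witness $y(i)$ for each $i\in H$. Define
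$$h_i=\mathbb P(i\in H),\qquad g_i=\mathbb P(i\notin H\text{ and }i\text{ is live against }A-i).$$
Then $p(i,A-i)\le h_i+g_i$.

*Bounding $h_i$.* Form $A'$ by keeping each member of $A$ independently with probability $1/2$. Given $A'$, let $u_i$ be the probability over profiles that $i\in H\cap A'$ and $y(i)\notin A'$. On that event, (F2) shows that $i$ is matched in $m^{A'}$. Lemma A.2 thus gives $\sum_i\sqrt{u_i}\le4C/\sqrt\pi$.

We have $u_i\le h_i$ and $\mathbb Eu_i=h_i/4$, so $\mathbb E\sqrt{u_i}\ge\sqrt{h_i}/4$. It follows that $\sum_i\sqrt{h_i}\le10C$. Hence at least $n/2$ players have $h_i\le\eta:=400C^2/n^2$.

*Bounding $g_i$.* Draw a Poisson$(1/\eta)$ number of independent profiles. Let $Y$ consist of the players $i$ who are live against $A-i$ in at least one of them and lie in $H$ in none. Suppose $i\in Y$ is live at arm $j$ in one of the profiles. All of $Y-i$ is unmatched in $m^{A-i}$ under that profile, so $Y\subseteq D_j(A-i)+i$. Hence $i\in\mathrm{Ch}_j(Y)$. This shows $|Y|\le\sum_j|\mathrm{Ch}_j(Y)|\le C$.

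On the other hand, $\mathbb P(i\in Y)=e^{-h_i/\eta}(1-e^{-g_i/\eta})$, which exceeds $1/5$ if $h_i\le\eta\le g_i$. At most $5C\le n/4$ players can satisfy this condition. At least $n/4$ players therefore have both $h_i\le\eta$ and $g_i\le\eta$. ∎

**Lemma B.3** (Admission Order). *There is a random partition of $V$ into $O(\ln\ln C)$ blocks $B_1,B_2,\dots$, depending only on the choice functions, with the following property. For every profile, the expected number of players who are live against the union of the blocks before their own is $O(C)$.*

*Proof.* There are finitely many profiles and ordered partitions. By the minimax theorem, it suffices to find, for each distribution over profiles, a deterministic partition with these bounds.

Let $A\subseteq V$ have size $n>C$, and put $k=\lceil n/2\rceil$. Choose uniformly a $(k-1)$-subset $A'$ of $A$, and then a player $i\in A\setminus A'$. Given $A'+i$, the player $i$ is uniform in that set. By Lemma B.2, with probability at least $1/4$,
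$$p(i,A')\le3200C^2/n^2.\tag{2}$$
For some $A'$, the set $B$ of players in $A\setminus A'$ satisfying (2) therefore has size at least $(n-k+1)/4\ge n/8$. Since $A'\subseteq A\setminus B$, the expected number of members of $B$ who are live against $A\setminus B$ is at most $3200C^2/n$.

Start with $A=V$, make $B$ the last block, and recurse on $A\setminus B$. When at most $C$ players remain, make them the first block. The sizes $n$ shrink by a factor of at least $8/7$ at each step. By Theorem 5.2(a), there are at most $2+\log_{8/7}(\ln C+3)$ blocks. The expected number of live players is at most $C+3200C\sum_{s\ge0}(7/8)^s=O(C)$. ∎

### B.3 Analysis of Phase 3 (Algorithm 3)

Draw in advance the exploration rewards of each pair with a player in $S$. Let $\mathcal F$ be the event that some confidence interval based on at most $T$ samples misses its mean. The subgaussian tail bound gives $2T^{-3}$ per pair and sample size, so $\mathbb P(\mathcal F)\le2K|S|/T^2$.

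**Lemma B.4** (Exploration and Commitment). *Outside $\mathcal F$, Algorithm 3 learns the correct orders of the explorable arms in $O(L(X)\ln T/\Delta^2)$ rounds. The final deferred acceptance reaches the true $m^{\mathcal N}$ in $O(KC)$ rounds.*

*Proof.* By consistency, an arm cannot reject all of a nonempty set of players for whom it is explorable. So Algorithm 3 stops exactly when every player's intervals are disjoint. Outside $\mathcal F$, the resulting orders are correct, and stopping occurs once $u>96\ln T/\Delta^2$. An unexplorable pair never matches or blocks, so its position in a ranking is irrelevant. We may therefore treat the learned rankings as exact.

Let $A_s=B_1\cup\dots\cup B_s$. We show by induction that the recorded and true profiles give the same $m^{A_s}$. If this holds for all earlier indices, then each skipped player in $A_s$ is not live against its preceding blocks under either profile. It is thus unmatched in $m^{A_s}$ under both, and Lemma A.3 completes the step. The same argument applies to $\mathcal N$, because players outside $S\supseteq V$ are always unmatched.

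In deferred acceptance, at most $C$ players are accepted per round. A player still applying after $2K$ rounds has been accepted in more than $K$ of them, so at most $2C$ such players remain. They can be rejected at most $2CK$ more times in total, and a round without rejections is final. ∎

### B.4 Proof of the Theorems

Each round costs a player at most 1 in expected regret, and rounds spent at $m^{\mathcal N}$ cost nothing. Theorem 5.2(a) and Lemma B.1 give the stated bound on $|S|$. Shortlisting, deferred acceptance and the event $\mathcal F$ together contribute $O(KC\ln C)$ to the regret.

The fixed version adds $O(L(S)\ln T/\Delta^2)$ by Lemma B.4. This proves Theorem 5.3.

In the adaptive version, outside $\mathcal F$, the sets $X_s$ are the live sets of the true profile. By Lemma B.3, their total size has expectation $O(C)$, and $\sum_sL(X_s)$ has expectation $O(K'\ln\ln C+C/\ell)$. The event $\mathcal F$ adds at most $2K|S|^2/T^2=O(1)$ expected explorers. This proves Theorem 5.5. ∎

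## C Proof of Theorem 5.4

We combine Lemma A.5 with a standard change of measure (Lattimore & Szepesvári, 2020). Take $q$ large enough that $N\ge\frac12C\ln C$ and $\ln C\ge16$. Rewards are Gaussian with variance 1.

**Instances.** For each pair $(x,j)$, give the other players rankings that make $x$ decisive, using the means $1/K,2/K,\dots,1$. Give $x$ mean $3/4$ at some arm $j'\ne j$, and means $\Delta,2\Delta,\dots,(K-2)\Delta$ at the arms other than $j$ and $j'$. Its mean at $j$ is $3/4-\Delta$ in instance $\mu$ and $3/4+\Delta$ in instance $\mu'$.

In both instances, the stable arm of $x$ is its favorite, so no round has negative expected regret for $x$. If $x$ never appears in the schedule, the actions have the same law in both instances. Each round then costs at least $\Delta$ in one of them, which proves the last claim of the theorem.

**A rarely sampled pair.** Let $n_0=\lfloor K\ln C\,\ln T/(64\Delta^2)\rfloor$. The first $n_0$ scheduled matchings contain at most $Cn_0$ pairs in total. Call $(x,j)$ *rare* if, among these matchings,

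- the pair occurs at most $4Cn_0/(KN)\le\ln T/(8\Delta^2)$ times, and
- $x$ is matched at most $4Cn_0/N\le n_0/2$ times.

Each condition fails for at most a quarter of the pairs. Hence some fixed pair is rare with probability at least $1/2$ over the algorithm's internal randomness. Use this pair, and condition on a value of that randomness for which it is rare.

**Change of measure.** Let $E_1$ be the event that more than $n_0$ scheduled matchings are played. Let $E_2$ be the event that $j$ accepts $x$ in at least $T/2$ rounds.

If $\mathbb P_\mu(E_1)\ge1/4$, the regret of $x$ under $\mu$ is at least $\frac14\cdot\frac{n_0}2\cdot\frac34\ge n_0/11$. If $\mathbb P_\mu(E_2)\ge1/4$, it is at least $\Delta T/8$.

Otherwise, $E=(E_1\cup E_2)^c$ has $\mathbb P_\mu(E)\ge1/2$. This event is determined by the rewards of the first $n_0$ scheduled matchings, drawn in advance. Their laws under $\mu$ and $\mu'$ have relative entropy at most $2\Delta^2\cdot\ln T/(8\Delta^2)=\frac14\ln T$. By data processing,
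$$\tfrac12\ln\frac1{\mathbb P_{\mu'}(E)}-\ln2\le\tfrac14\ln T .$$
Thus $\mathbb P_{\mu'}(E)\ge1/(4\sqrt T)$, and the regret of $x$ under $\mu'$ is at least $\Delta\sqrt T/8$.

For large $T$, the two conditional regrets therefore sum to at least $n_0/11$ in every case. Removing the conditioning, one of the two instances has regret at least $n_0/44$. ∎
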